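\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbf{R}}
\def\D{\mathbf{D}}
\def\PC{\mathcal{P}}
\def\SC{\mathcal{S}}
\def\XC{\mathcal{X}}
\def\UC{\mathcal{U}}
\def\KC{\mathcal{K}}
\def\ep{\varepsilon}
\def\supp{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{A sharp tail condition for the existence of probability solutions to path-dependent kinetic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kinetic equations for probability measures on a locally compact space, with a generator that depends on the past and the future of the solution. For weakly continuous generators obeying the positive maximum principle and a growth bound, we prove global existence under a condition on the rate of very long jumps. The condition is that an associated scalar equation has no solution but zero. Whenever that equation has another solution, some kinetic equation with the same bound on long jumps is unsolvable. No Lipschitz continuity, propagator, moment or compactness assumption is needed. For bounded jump perturbations of a Feller generator, the same scalar condition, imposed on a total variation modulus, gives well-posedness, the critical case included.
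\end{abstract}

\section{Introduction}

Let $E$ be a non-compact, locally compact Hausdorff space with a countable base. We write $C_\infty(E)$ for the continuous functions vanishing at infinity, $(f,m)$ for the integral of $f$ against a measure $m$, and $\|m\|$ for the total variation norm. Let $\PC$ be the set of probability measures with the weak topology. For $T>0$, the space $\XC=C([0,T],\PC)$ carries the topology of uniform convergence.

Given a dense subspace $\D\subset C_\infty(E)$ and linear operators $A[t,\xi]$ on $\D$, where $t\in[0,T]$ and $\xi\in\XC$, the \emph{path-dependent kinetic equation} is
\begin{equation}\label{kin}
\frac{d}{dt}(f,\mu_t)=(A[t,\mu_\cdot]f,\mu_t),\qquad \mu_0=\mu .
\end{equation}
A \emph{solution} is a curve $\mu_\cdot\in\XC$ satisfying the integrated form of \eqref{kin} for all $f\in\D$. The equation is \emph{adapted} if $A[t,\xi]$ depends only on $\{\xi_s\}_{s\le t}$, and \emph{anticipating} if it depends only on $\{\xi_s\}_{s\ge t}$. Anticipating equations arise in mean field games. There the backward Bellman equation expresses the optimal feedback through the future of the population, and this feedback then enters the forward equation.

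Kolokoltsov and Yang \cite{KY} studied \eqref{kin} in a dual Banach space under two hypotheses:
\begin{itemize}
\item[(i)] $A$ is bounded, and is Lipschitz in $\xi$ for the norm of $\D^*$;
\item[(ii)] for each frozen $\xi$, the operators $A[t,\xi]$ generate a propagator with invariant domain $\D$, with bounds uniform in $\xi$.
\end{itemize}
They proved well-posedness for small $T$ \cite[Theorem 2.1]{KY}. They proved existence for all $T$ if, in addition, the values of all frozen solutions form a relatively compact set at a dense set of times \cite[Theorem 2.4]{KY}. They verified this compactness for bounded L\'evy--Khintchine coefficients, assuming moments for the jumps and the initial law \cite[Proposition 4.3]{KY}.

Compactness is a serious restriction when jumps are drawn from the population itself, as in collision and imitation models, because a frozen curve may lie arbitrarily far away. It cannot just be omitted. The equation $\dot\mu_t=\mu_t*\mu_T-\mu_t$ on $\R$ satisfies (i) and (ii), yet for $T>1$ it has no solution unless $\mu=\delta_0$ (Example \ref{exconv}).

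We determine what should take its place. Suppose that the rate of very long jumps is bounded by a monotone functional $\Gamma$ of the mass that the curve keeps near infinity, and consider the scalar equation
\begin{equation}\label{scalar}
q(t)=1-\exp\Big(-\int_0^t\Gamma(r,q)\,dr\Big).
\end{equation}
Among weakly continuous generators obeying the positive maximum principle and a growth bound, \emph{all equations with the bound $\Gamma$ are solvable if and only if \eqref{scalar} has only the zero solution}. Neither (i) nor (ii) is used. In $\R^d$ the result allows degenerate coefficients of linear growth and any initial law. It puts no smallness condition on the way the drift, the diffusion and the bounded jumps depend on the future. The L\'evy--Khintchine existence result of \cite{KY} falls under the case $\Gamma=0$. For bounded jump perturbations of a Feller generator, \eqref{scalar} also governs uniqueness and stability.

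Apart from \cite{KY}, the closest work is that of Manita and Shaposhnikov \cite{MS}. They obtain existence for continuous coefficients depending on the whole solution, using Lyapunov functions, for operators without jumps. For mean field games, Lacker \cite{La} proves existence for controlled diffusions by martingale problems and Kakutani's theorem. Chowdhury, Jakobsen and Krupski \cite{CJK} dispense with moments when the generator is a bounded multiple of a fixed L\'evy operator, which again corresponds to $\Gamma=0$. L\'evy-driven equations depending on the current law are treated in \cite{JMW} and, without moments, in \cite{EJ}. Well-posedness for jump kernels depending on the current law is studied in \cite{MSS,LZ,FH}. We know of no earlier necessary and sufficient tail criterion, even for path-independent equations.

Several ingredients are borrowed. The Hahn--Banach step in our construction comes from the linear theory of Ethier and Kurtz \cite[Theorem 4.5.4]{EK}. The growth condition of Section \ref{seclevy} is of the kind used for linear equations by K\"uhn \cite[Theorem 2.2]{Ku}. Comparing a measure of noncompactness with a scalar equation is a classical method for ODEs in Banach spaces \cite{De}. Our counterexamples are modelled on the distributional equations for the height and the size of a Galton--Watson tree \cite{AB}. The spectral test for \eqref{scalar} is a version of the usual extinction criterion for multitype branching processes; compare \cite{BJR}.

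The scope has three limits. We treat probability measures, as do all the examples of \cite{KY}, and not general dual spaces. The coefficients must be defined on curves without moments, so dependence on unbounded moments, allowed in \cite{MS}, is not covered. Finally, sharpness refers to the class of equations with a given $\Gamma$, and not to each single equation.

Section \ref{secmain} states the results and Section \ref{secproofs} proves them. Section \ref{seclevy} expresses the hypotheses through L\'evy--Khintchine coefficients, and Section \ref{secex} contains examples.

\section{Main results}\label{secmain}

We begin with the scalar equation. Let $\UC$ be the set of nondecreasing functions $u:[0,T]\to[0,1]$. A \emph{gauge} is a function $\Gamma:[0,T]\times\UC\to[0,\infty)$ such that
\begin{itemize}
\item $\Gamma(t,u)$ is measurable in $t$ and nondecreasing in $u$;
\item $\Gamma(t,u_n)\to\Gamma(t,u)$ whenever $u_n\to u$ pointwise;
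\item $\Gamma(t,0)=0$ and $\int_0^T\Gamma(t,1)\,dt<\infty$.
\end{itemize}
It is \emph{subadditive} if $u\le v+w$ implies $\Gamma(t,u)\le\Gamma(t,v)+\Gamma(t,w)$. For $\ep\in[0,1]$ put
\[
F_\ep u(t)=1-(1-\ep)\exp\Big(-\int_0^t\Gamma(r,u)\,dr\Big),\qquad F=F_0 .
\]
The map $F_\ep$ preserves order and pointwise limits, and its values are continuous functions in $\UC$. Hence $F_\ep^n1$ decreases to a fixed point $q^\ep$, uniformly by Dini's theorem, and for $u\in\UC$
\begin{equation}\label{compare}
u\le F_\ep u\quad\Longrightarrow\quad u\le q^\ep .
\end{equation}
Thus $q=q^0$ is the largest solution of \eqref{scalar}. As $\ep\downarrow0$, the functions $q^\ep$ decrease to a solution of \eqref{scalar} lying above $q$, that is, to $q$. We call $\Gamma$ \emph{admissible} if $q\equiv0$.

Our first three assumptions on the operators are as follows.
\begin{itemize}
\item[(A1)] Each $A[t,\xi]$ obeys the positive maximum principle: if $f\in\D$ and $f(x)=\sup f\ge0$, then $A[t,\xi]f(x)\le0$.
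\item[(A2)] For $f\in\D$, the function $A[t,\xi]f(x)$ is measurable in $t$ and jointly continuous in $(\xi,x)$, and $|A[t,\xi]f(x)|\le g_f(t)$ with $g_f$ integrable.
\item[(A3)] There are an integrable $g\ge0$ and compactly supported $\chi_j\in\D$, with $0\le\chi_j\le1$ and $\chi_j\to1$ pointwise, such that $A[t,\xi]\chi_j\ge-g(t)$ for all $j,t,\xi$.
\end{itemize}
Call $\Xi\subset\XC$ \emph{equicontinuous} if the functions $t\mapsto(f,\xi_t)$, $\xi\in\Xi$, are equicontinuous for each $f\in C_\infty(E)$. With $C$ ranging over compact subsets of $E$, set
\begin{align*}
\tau_\Xi(t)&=\inf_C\ \sup_{\xi\in\Xi,\ s\le t}\xi_s(E\setminus C),\\
\kappa_\Xi(t)&=\sup_C\ \limsup_{j\to\infty}\ \sup_{\xi\in\Xi,\ x\in C}\big(-A[t,\xi]\chi_j(x)\big)^+ .
\end{align*}
The function $\tau_\Xi\in\UC$ measures the mass that $\Xi$ places near infinity, and $\kappa_\Xi$ measures the rate of arbitrarily long jumps (see \eqref{kappa}). The tail condition relates the two.
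\begin{itemize}
\item[(A4)] For every equicontinuous $\Xi$, one has $\kappa_\Xi(t)\le\Gamma(t,\tau_\Xi)$ for almost all $t$.
\end{itemize}

\begin{theorem}[global existence]\label{thex}
If (A1)--(A4) hold with an admissible gauge $\Gamma$, then \eqref{kin} has a solution for every $\mu\in\PC$. For a given $\mu$, the operators and the assumptions are needed only for curves with $\xi_0=\mu$.
\end{theorem}

For $\xi,\eta\in\XC$ define $\Delta(\xi,\eta)\in\UC$ by $\Delta(\xi,\eta)(t)=\frac12\sup_{s\le t}\|\xi_s-\eta_s\|$. The next theorem does not assume (A1)--(A4).

\begin{theorem}[well-posedness for interaction through jumps]\label{thwp}
Let $A^0$, with domain $\D$, generate a conservative Feller semigroup. Let $A[t,\xi]=A^0+J[t,\xi]$, where
\[
J[t,\xi]f(x)=\int(f(y)-f(x))\,N(t,x,\xi,dy).
\]
Assume that the nonnegative kernel $N$ is measurable in $(t,x)$ and has total mass at most $g(t)$, with $g$ integrable. Assume also that, for a gauge $\Gamma$ and all $f\in C_\infty(E)$,
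\begin{equation}\label{modJ}
|J[t,\xi]f-J[t,\eta]f|\le2\|f\|_\infty\,\Gamma(t,\Delta(\xi,\eta)).
\end{equation}
Then any two solutions satisfy
\begin{equation}\label{stab}
\tfrac12\|\mu_t-\mu'_t\|\le q^\ep(t),\qquad \ep=\tfrac12\|\mu_0-\mu_0'\|.
\end{equation}
If $\Gamma$ is admissible, then \eqref{kin} has exactly one solution for every $\mu\in\PC$, and it depends continuously on $\mu$ in total variation.
\end{theorem}

\begin{theorem}[optimality]\label{thopt}
Let $\Gamma$ be a gauge and let $E=\R$.

(a) If $\Gamma$ is not admissible, there are pure jump operators satisfying (A1)--(A4) for which \eqref{kin} has no solution, whatever the initial law.

(b) If $\Gamma$ is subadditive, there are operators satisfying the assumptions of Theorem \ref{thwp} such that, for every $\ep\in[0,1]$, some pair of solutions gives equality in \eqref{stab} for all $t$. In particular, uniqueness fails for them if $\Gamma$ is not admissible.
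\end{theorem}

Admissibility can be decided in the natural cases.

\begin{prop}\label{propgauge}
(a) Let $\Gamma(t,u)=\int u(s)\,k(t,ds)$, where $k$ is a nonnegative kernel on $[0,T]$ whose total mass is integrable in $t$. Then $\Gamma$ is admissible if and only if the operator
\[
\KC u(t)=\int_0^t\!\int u(s)\,k(r,ds)\,dr
\]
on $C[0,T]$ has spectral radius $\rho(\KC)\le1$.

(b) The gauge $Lu(T)$ is admissible if and only if $LT\le1$.

(c) The gauge $Lu(\min(t+h,T))$, with $h>0$, is admissible for all $T$ if and only if $Lh\le1/e$.

(d) Let $\omega$ be continuous and nondecreasing on $[0,1]$, and vanish exactly at $0$. For any $T$, the gauge $\omega(u(t))$ is admissible if and only if $\int_0^1dv/\omega(v)=\infty$.
\end{prop}

Cases (b), (c) and (d) correspond to dependence on the whole path, on the path up to time $t+h$, and on the past.

\section{Proofs of the main results}\label{secproofs}

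\noindent{\bf Proof of Theorem \ref{thex}.}
Let $\SC$ be the set of nonnegative measures of mass at most one. In the vague topology, which is the weak-$*$ topology of $C_\infty(E)^*$, it is compact, convex and metrizable. We construct approximate solutions in $\SC$ and show that their limit loses no mass.

\medskip\noindent\emph{Step 1: an implicit scheme.}
Choose $\theta_n\in C_c(E)$ with $0\le\theta_n\le1$, such that each compact set lies in $\{\theta_n=1\}$ for large $n$. Let $\lambda_n$ be the normalization of $(1-\theta_n)\mu$. If that measure is zero, let $\lambda_n$ be a point mass outside $\supp\theta_n$. Define
\begin{equation}\label{proj}
\pi_nm=\theta_nm+(1-(\theta_n,m))\lambda_n .
\end{equation}
Then $\pi_n:\SC\to\PC$ is continuous and $\pi_n\mu=\mu$. For each $f\in C_c(E)$ and all large $n$, we have $(f,\pi_nm)=(f,m)$ for every $m$.

Fix $n$ and put $t_i=iT/n$. Given $\mathbf m=(m_1,\dots,m_n)\in\SC^n$, interpolate linearly between the values $\mu,m_1,\dots,m_n$ at $t_0,\dots,t_n$, and apply $\pi_n$. This gives a curve $\xi[\mathbf m]\in\XC$ that starts at $\mu$ and depends continuously on $\mathbf m$. Put
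\[
H_i[\mathbf m]f=\theta_n\int_{t_{i-1}}^{t_i}A[r,\xi[\mathbf m]]f\,dr .
\]
These operators map $\D$ to $C_c(E)$ and obey the positive maximum principle. By (A2), the compactness of $\supp\theta_n$ and dominated convergence, $\mathbf m\mapsto H_i[\mathbf m]f$ is continuous in the uniform norm.

Let $Q(\mathbf m)$ be the set of $\mathbf m'\in\SC^n$ such that, with $m_0'=\mu$,
\[
(f-H_i[\mathbf m]f,\,m_i')=(f,m'_{i-1}),\qquad f\in\D,\quad 1\le i\le n .
\]
The values of $Q$ are convex and its graph is closed. To see that the values are nonempty, write $H=H_i[\mathbf m]$ and $p(v)=\sup v^+$. Evaluating at a point of positive maximum gives $p(f)\le p(f-Hf)$. Applied to $\pm f$, this shows that $I-H$ is injective. So, for $m\in\SC$, the linear functional $f-Hf\mapsto(f,m)$ is well defined and is dominated by the sublinear functional $p$. By the Hahn--Banach theorem it extends to $C_\infty(E)$ with the same bound. The extension is positive and has norm at most one, so it belongs to $\SC$. This produces $m_1',\dots,m_n'$ in turn.

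The Kakutani--Fan--Glicksberg theorem states that a closed-graph correspondence with nonempty convex values, from a compact convex subset of a Hausdorff locally convex space to itself, has a fixed point. Let $m^n_t$ be the linear interpolation of a fixed point of $Q$. Put $\xi^n_t=\pi_nm_t^n$, and $\hat m^n_r=m^n_{t_i}$ for $r\in(t_{i-1},t_i]$. For grid points $s\le t$ and $f\in\D$,
\begin{equation}\label{scheme}
(f,m^n_t)-(f,m^n_s)=\int_s^t(\theta_nA[r,\xi^n]f,\hat m^n_r)\,dr .
\end{equation}

\medskip\noindent\emph{Step 2: a vague limit.}
For any $s,t$ and $f\in\D$, \eqref{scheme} bounds $|(f,m^n_t-m^n_s)|$ by the largest integral of $g_f$ over an interval of length at most $|t-s|+2T/n$. Each $m^n$ is continuous and $\D$ is dense, so the curves $m^n$ are equicontinuous in $\SC$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence with $m^n\to m$ in $C([0,T],\SC)$. Then $\xi^n\to m$ in the same space, and $\hat m^n_r\to m_r$ vaguely. In particular, $\Xi=\{\xi^n\}$ is equicontinuous. Put
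\[
M(t)=m_t(E),\qquad u(t)=\sup_{s\le t}(1-M(s)).
\]
The function $M$ is lower semicontinuous, $M(0)=1$, and $u\in\UC$.

\medskip\noindent\emph{Step 3: $\tau_\Xi\le u$.}
By (A3) and \eqref{scheme},
\begin{equation}\label{onesided}
(\chi_j,m_t)\ge(\chi_j,m_s)-\int_s^tg(r)\,dr,\qquad s\le t .
\end{equation}
Fix $t$ and $\ep>0$. Partition $[0,t]$ by points $s_i$ so that $g$ has integral less than $\ep$ over each piece. Choose $j$ with $(\chi_j,m_{s_i})\ge M(s_i)-\ep$ for all $i$. By \eqref{onesided}, $(\chi_j,m_s)\ge1-u(t)-2\ep$ for all $s\le t$. Hence, for large $n$,
\[
\sup_{s\le t}\xi^n_s(E\setminus\supp\chi_j)\le u(t)+3\ep .
\]
Each of the finitely many remaining curves has compact, and therefore tight, range in $\PC$. Enlarging the compact set gives $\tau_\Xi(t)\le u(t)+3\ep$.

By (A4) it follows that $\kappa_\Xi(r)\le\gamma(r):=\Gamma(r,u)$ for almost all $r$.

\medskip\noindent\emph{Step 4: conservation of mass.}
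Fix $l$. Let $\kappa_j(r)$ be the supremum of $(-A[r,\xi^n]\chi_j(x))^+$ over $n$ and $x\in\supp\theta_l$. It can be computed over a countable set, so it is measurable. Moreover $\kappa_j\le g$, and $\limsup_j\kappa_j\le\gamma$ almost everywhere.

Applying (A1) to $-\chi_j$ shows that $A[r,\xi^n]\chi_j\ge0$ wherever $\chi_j=0$. Take $\zeta_j\in C_c(E)$ with $0\le\zeta_j\le1$ and $\zeta_j=1$ on $\supp\chi_j$. Then, on all of $E$,
\[
-\theta_nA[r,\xi^n]\chi_j\le\kappa_j(r)\,\theta_l+g(r)(1-\theta_l)\zeta_j .
\]
The right side belongs to $C_c(E)$ and does not depend on $n$. We may therefore let $n\to\infty$ in \eqref{scheme} and obtain, for all $s\le t$,
\[
(\chi_j,m_t)-(\chi_j,m_s)\ge-\int_s^t\big[\kappa_j(r)M(r)+g(r)(1-\theta_l,m_r)\big]\,dr .
\]
Let $j\to\infty$, using the reverse Fatou lemma, and then let $l\to\infty$, using dominated convergence. The result is $M(t)-M(s)\ge-\int_s^t\gamma M\,dr$.

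Thus, with $I(t)=\int_0^t\gamma M\,dr$, the function $Z=M+I$ is nondecreasing and $Z(0)=1$. Since $I'=\gamma(Z-I)$ almost everywhere,
\[
I(t)=\int_0^t\gamma(r)e^{-\int_r^t\gamma}Z(r)\,dr\le Z(t)\big(1-e^{-\int_0^t\gamma}\big).
\]
Hence $M(t)=Z(t)-I(t)\ge e^{-\int_0^t\gamma}$, which says that $1-M\le Fu$. As $Fu$ is nondecreasing, $u\le Fu$. By \eqref{compare} and admissibility, $u=0$.

\medskip\noindent\emph{Step 5: the equation.}
Every $m_t$ is now a probability measure, and vague convergence in $\SC$ to a probability measure is weak convergence. So $m\in\XC$ and $\hat m^n_r\to m_r$ weakly. Also $\xi^n_{s_n}\to m_s$ weakly whenever $s_n\to s$, so $\xi^n\to m$ in $\XC$.

By (A2), the functions $\theta_nA[r,\xi^n]f$ are bounded by $g_f(r)$ and converge to $A[r,m]f$ uniformly on compact sets. For each $r$ the measures $\hat m^n_r$ are tight, so the integrand in \eqref{scheme} converges to $(A[r,m]f,m_r)$. Dominated convergence shows that $m$ solves \eqref{kin}. \qed

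\bigskip\noindent{\bf Proof of Theorem \ref{thwp}.}
We may assume $g>0$. Let $S_t$ be the Markov kernels generated by $A^0$, and put $\Lambda(t)=\int_0^tg\,dr$. For $\xi\in\XC$, the operator $P_r[\xi]=I+J[r,\xi]/g(r)$ is a Markov kernel. A curve solves the linear equation with frozen $\xi$ and initial law $\mu$ if and only if
\begin{equation}\label{mild}
e^{\Lambda(t)}\mu_t=\mu S_t+\int_0^te^{\Lambda(r)}g(r)\,\mu_rP_r[\xi]S_{t-r}\,dr .
\end{equation}
For one direction, use the time-dependent test function $e^{\Lambda(r)}S_{t-r}f$ with $f\in\D$. For the other, insert $S_{t-r}f=f+\int_r^tS_{s-r}A^0f\,ds$ and apply Fubini's theorem.

The linear Volterra equation \eqref{mild} has a unique bounded solution, given by its iteration series. This solution is nonnegative and vaguely continuous. Its mass solves the corresponding scalar equation, and so equals one. It therefore defines a curve $\Psi_\mu\xi\in\XC$, and the solutions of \eqref{kin} are the fixed points of $\Psi_\mu$. We claim that
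\begin{equation}\label{contr}
\Delta(\Psi_\mu\xi,\Psi_{\mu'}\eta)\le F_\ep\Delta(\xi,\eta),\qquad\ep=\tfrac12\|\mu-\mu'\| .
\end{equation}

Put $\lambda(r)=\min\{g(r),\Gamma(r,\Delta(\xi,\eta))\}$. By \eqref{modJ},
\[
\tfrac12\|P_r[\xi](x,\cdot)-P_r[\eta](x,\cdot)\|\le\lambda(r)/g(r).
\]
If $m,m'\in\PC$ and $\delta=\frac12\|m-m'\|$, then $m\wedge m'$ has mass $1-\delta$, and the two remainders have mass $\delta$ each. Hence
\[
\tfrac12\|mP_r[\xi]-m'P_r[\eta]\|\le\delta+(1-\delta)\lambda(r)/g(r).
\]
By \eqref{mild}, the function $y(t)=\frac12e^{\Lambda(t)}\|(\Psi_\mu\xi)_t-(\Psi_{\mu'}\eta)_t\|$ therefore satisfies
\[
y(t)\le\ep+\int_0^t\big[(g-\lambda)y+\lambda e^{\Lambda}\big]\,dr .
\]
Since $g\ge\lambda$, Gronwall's lemma bounds $y$ by the solution of the corresponding equality. That solution is $e^{\Lambda(t)}\big(1-(1-\ep)e^{-\int_0^t\lambda}\big)$, which proves \eqref{contr}. Together with \eqref{compare}, this gives \eqref{stab}.

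Now let $\Gamma$ be admissible. Uniqueness and continuous dependence follow from \eqref{stab}, because $q^\ep\downarrow q=0$. For existence, put $\xi^n=\Psi_\mu^n\xi^0$ with any $\xi^0\in\XC$. By \eqref{contr}, $\Delta(\xi^{n+l},\xi^n)\le F^n1$ for all $l$, and $F^n1\to0$ uniformly. So $\xi^n$ converges in total variation, uniformly in time, to a curve $\xi\in\XC$. Finally $\Delta(\Psi_\mu\xi,\xi^{n+1})\le F^{n+1}1$, whence $\Psi_\mu\xi=\xi$. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{thopt}.}
Let $\psi_0\equiv1$, and $\psi_j(z)=\min\{1,(z-j+1)^+\}$ for $j\ge1$. Define
\[
u_j^\xi(s)=\sup_{r\le s}(\psi_j,\xi_r),\qquad\gamma_j(t,\xi)=\Gamma(t,u^\xi_j).
\]
Each $\gamma_j$ is continuous in $\xi$. The range of $\xi$ is tight, so $u_j^\xi\downarrow0$ and $\gamma_j\downarrow0$ as $j\to\infty$.

\medskip
(a) On $\D=C_\infty(\R)$ let
\begin{equation}\label{maxgen}
A[t,\xi]f(x)=\sum_{j\ge0}\big(\gamma_j(t,\xi)-\gamma_{j+1}(t,\xi)\big)\big(f(\max(x,j+1))-f(x)\big).
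\end{equation}
The total jump rate is $\Gamma(t,1)$, and the terms of index at least $j$ have total rate $\gamma_j$. Since $\gamma_j$ is continuous in $\xi$ and decreases to zero, the sum is jointly continuous in $(\xi,x)$. Thus (A1)--(A3) hold, with any cutoffs $\chi_l$ equal to one on $[-l,l]$.

If $|x|\le l$ and $1\le j\le l$, the terms of index below $j$ vanish for $f=\chi_l$. Hence, for $\xi\in\Xi$,
\[
-A[t,\xi]\chi_l(x)\le\gamma_j(t,\xi)\le\Gamma(t,v_j),\qquad v_j(s)=\sup_{\eta\in\Xi,\ r\le s}\eta_r(|z|>j-1).
\]
As $v_j\to\tau_\Xi$ pointwise, (A4) holds.

Suppose that $\mu_\cdot$ is a solution. The integrated equation is an identity between finite measures, so it holds for all bounded Borel $f$. The indicator $f$ of $(-\infty,j+1)$ satisfies $Af=-\gamma_jf$. Writing $u_j=u_j^{\mu_\cdot}$, we get
\[
u_{j+1}(t)\ge\mu_t([j+1,\infty))\ge1-\exp\Big(-\int_0^t\gamma_j(r,\mu_\cdot)\,dr\Big)=Fu_j(t).
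\]
Since $u_0=1$, it follows that $u_j\ge F^j1\ge q$ for all $j$. But $u_j\to0$, so $q=0$. Hence no solution exists if $\Gamma$ is not admissible.

\medskip
(b) Take $A^0=0$ and $J[t,\xi]f(x)=\gamma_1(t,\xi)(f(x+1)-f(x))$. Since $0\le\psi_1\le1$, we have $|u_1^\xi-u_1^\eta|\le\Delta(\xi,\eta)$, and subadditivity gives \eqref{modJ}. The constant curve $\delta_0$ is a solution.

Let $\mu_t$ be the law of a Poisson process with rate $\Gamma(t,q^\ep)$ and initial law $(1-\ep)\delta_0+\ep\delta_1$. Then
\[
(\psi_1,\mu_t)=1-\mu_t(\{0\})=F_\ep q^\ep(t)=q^\ep(t).
\]
So $\gamma_1(t,\mu_\cdot)=\Gamma(t,q^\ep)$, and $\mu_\cdot$ is also a solution. It satisfies $\frac12\|\mu_t-\delta_0\|=q^\ep(t)$. \qed

\bigskip\noindent{\bf Proof of Proposition \ref{propgauge}.}
(a) The operator $\KC$ is positive, and it is compact by the Arzel\`a--Ascoli theorem. We use the Krein--Rutman theorem: if a compact positive operator on a Banach lattice has spectral radius $\rho>0$, then both it and its adjoint have a nonzero positive eigenvector with eigenvalue $\rho$.

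Suppose $\rho=\rho(\KC)>1$, and let $\phi\ge0$ be such an eigenfunction. It is nondecreasing because $\phi=\KC\phi/\rho$. For small $c>0$ we have $F(c\phi)=1-e^{-c\rho\phi}\ge c\phi$. By \eqref{compare}, $q\ge c\phi$, so $q\not\equiv0$.

Conversely, suppose $q\not\equiv0$, and let $[0,t_0]$ be its zero set. We have
\[
\KC q=-\log(1-q)\ge q+q^2/2 .
\]
Since $\KC q$ vanishes on $[0,t_0]$, $k(r,(t_0,T])=0$ for almost all $r\le t_0$. Thus $\KC$ preserves the lattice $Y$ of continuous functions vanishing on $[0,t_0]$. Its spectral radius $\rho_Y$ on $Y$ is at least one, because $\KC^nq\ge q$. A positive eigenvector of the adjoint is a nonzero finite measure $\ell$ on $(t_0,T]$, where $q>0$. Therefore
\[
\rho_Y(q,\ell)=(\KC q,\ell)\ge(q,\ell)+\tfrac12(q^2,\ell)>(q,\ell)>0,
\]
and $\rho(\KC)\ge\rho_Y>1$.

\medskip
(b) Here $\KC u(t)=Lt\,u(T)$, whose spectral radius is $LT$.

\medskip
(c) The function $w(t)=e^{t/h}\ge1$ satisfies $\KC w\le eLh\,w$. Hence $\rho(\KC)\le eLh$ for every $T$.

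If $Lh>1/e$, choose $L'<L$ with $L'h>1/e$. Then every solution of $\psi'(s)=-L'\psi(s-h)$ on $[0,\infty)$ has zeros \cite[Chapter 2]{GL}. Take the solution equal to one on $[-h,0]$, and let $T_0$ be its first zero. For $T\ge T_0$ put $\phi(t)=\psi(\min(T-t,T_0))$. Then $\phi\ge0$, $\phi(0)=0$, $\phi(T)=1$, and $\phi'(t)\le L'\phi(\min(t+h,T))$ almost everywhere. So $\KC\phi\ge(L/L')\phi$, and $\rho(\KC)>1$.

\medskip
(d) Equation \eqref{scalar} reads $q'=(1-q)\omega(q)$, $q(0)=0$. By separation of variables, it has a nonzero solution exactly when $1/\omega$ is integrable at zero. \qed

\section{Nonlinear Markov evolutions in $\R^d$ and their tails}\label{seclevy}

We now translate (A1)--(A4) into conditions on coefficients. Let $E=\R^d$ and $\D=C^2_c(\R^d)$. Write $\langle x\rangle=1+|x|$ and $\|f\|_{C^2}=\|f\|_\infty+\|\nabla f\|_\infty+\|\nabla^2f\|_\infty$. Consider
\begin{equation}\label{LK}
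\begin{split}
A[t,\xi]f(x)={}&\tfrac12(G\nabla,\nabla)f(x)+(b,\nabla f(x))\\
&+\int\big(f(x+y)-f(x)-(y,\nabla f(x))\mathbf 1_{|y|\le\langle x\rangle}\big)\,\nu(dy),
\end{split}
\end{equation}
where the nonnegative definite matrix $G$, the vector $b$ and the L\'evy measure $\nu$ depend on $(t,x,\xi)$. Truncating at $\langle x\rangle$ instead of $1$ changes only $b$, and by at most $\langle x\rangle\,\nu(|y|>1)$.

Fix a smooth, radial and radially nonincreasing function $\chi$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\chi_j(x)=\chi(x/j)$.

\begin{prop}\label{proplk}
Let $A[t,\xi]f(x)$ in \eqref{LK} be measurable in $t$ and jointly continuous in $(\xi,x)$ for each $f\in\D$. Suppose that, for an integrable $g_0$, either $\|A[t,\xi]f\|_\infty\le g_0(t)\|f\|_{C^2}$ for all $f\in\D$, or
\begin{equation}\label{growth}
\frac{|G|}{\langle x\rangle^2}+\frac{|b|}{\langle x\rangle}+\int\min\Big(1,\frac{|y|^2}{\langle x\rangle^2}\Big)\nu(dy)\le g_0(t).
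\end{equation}
Then (A1)--(A3) hold, and
\begin{equation}\label{kappa}
\kappa_\Xi(t)=\sup_{a>0}\ \lim_{R\to\infty}\ \sup_{\xi\in\Xi,\ |x|\le a}\nu(t,x,\xi,\{|y|>R\}).
\end{equation}
\end{prop}

\begin{proof}
Property (A1) is clear from \eqref{LK}. Under the first alternative, (A2) and (A3) are immediate.

Under \eqref{growth}, let $f$ satisfy $|f(z)|+\langle z\rangle|\nabla f(z)|+\langle z\rangle^2|\nabla^2f(z)|\le c$ for all $z$. Each $f\in\D$ does so for some $c$, and the $\chi_j$ do so with a common $c$. If $|y|\le\langle x\rangle/2$, then $\langle z\rangle\ge\langle x\rangle/2$ on the segment from $x$ to $x+y$. Taylor's formula then bounds the integrand in \eqref{LK} by $2c|y|^2/\langle x\rangle^2$ in absolute value. For the other $y$ it is bounded by $3c$. Hence $|A[t,\xi]f|\le C_d\,c\,g_0(t)$, which gives (A2) and (A3).

Finally, for $|x|\le a<j$,
\begin{equation}\label{cut}
-A[t,\xi]\chi_j(x)=\int(1-\chi_j(x+y))\,\nu(t,x,\xi,dy).
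\end{equation}
This lies between $\nu(|y|>2j+a)$ and $\nu(|y|>j-a)$, and \eqref{kappa} follows.
\end{proof}

A modulus of continuity for $A$ also yields the tail condition, with no loss in the constant.

\begin{prop}\label{propmod}
Under the assumptions of Proposition \ref{proplk}, suppose that, for a gauge $\Gamma$,
\begin{equation}\label{modA}
|A[t,\xi]f-A[t,\eta]f|\le2\|f\|_{C^2}\,\Gamma(t,\Delta(\xi,\eta)),\qquad f\in\D .
\end{equation}
Then (A4) holds with the same $\Gamma$.
\end{prop}

\begin{proof}
Fix an equicontinuous $\Xi$, a time $t$, a radius $a$ and an index $n$. For $\xi\in\Xi$ put $\xi'_s=\pi_n\xi_s$, with $\pi_n$ from \eqref{proj}. Then
\[
\Delta(\xi,\xi')\le v_n,\qquad v_n(s)=\sup_{\eta\in\Xi,\ r\le s}(1-\theta_n,\eta_r),
\]
and $v_n\to\tau_\Xi$ pointwise as $n\to\infty$.

The family $\Xi$ is relatively compact in $C([0,T],\SC)$, and $\pi_n:\SC\to\PC$ is continuous. So the curves $\xi'$ lie in a compact subset of $\XC$. The functions \eqref{cut} are continuous in $(\xi,x)$ and decrease to zero as $j\to\infty$. By Dini's theorem, $A[t,\xi']\chi_j(x)\to0$ uniformly in $\xi\in\Xi$ and $|x|\le a$.

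For $l\ge2j$, the function $f=2\chi_j-\chi_l$ takes values in $[-1,1]$, so $\|f\|_{C^2}\le1+c/j$ with $c$ depending only on $\chi$. Apply \eqref{modA} to $f$, $\xi$ and $\xi'$, and let $l\to\infty$. By \eqref{cut} the terms containing $\chi_l$ tend to zero, which leaves
\[
|A[t,\xi]\chi_j(x)-A[t,\xi']\chi_j(x)|\le(1+c/j)\,\Gamma(t,v_n).
\]
Thus $\kappa_\Xi(t)\le\Gamma(t,v_n)$. Now let $n\to\infty$.
\end{proof}

Two special cases allow a direct comparison with \cite{KY}.

\begin{cor}\label{cor}
For operators of the form \eqref{LK}, equation \eqref{kin} has a solution for every $\mu\in\PC$ in each of the following cases.

(a) The assumptions of Proposition \ref{proplk} hold, and for each $t$ one has $\nu(t,x,\xi,\{|y|>R\})\to0$ as $R\to\infty$, uniformly in $\xi$ and locally uniformly in $x$. Here $T$ is arbitrary.

(b) The operators are strongly measurable in $t$ and uniformly bounded from $C^2_\infty$ to $C_\infty$, they satisfy
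\[
\|A[t,\xi]-A[t,\eta]\|_{C^2_\infty\to C_\infty}\le L\sup_{s\le T}\|\xi_s-\eta_s\|_{(C^2_\infty)^*},
\]
and $LT\le1$. Here $C^2_\infty$ is the completion of $C^2_c$ in $\|\cdot\|_{C^2}$.
\end{cor}

\begin{proof}
In (a), \eqref{kappa} gives (A4) with $\Gamma=0$. In (b), the unit ball of $C^2_\infty$ is uniformly bounded and equicontinuous. Weak convergence in $\PC$ therefore implies convergence in $(C^2_\infty)^*$, and Proposition \ref{proplk} applies. The dual norm is at most the total variation norm, so \eqref{modA} holds with $\Gamma(t,u)=Lu(T)$, which is admissible. In both cases we conclude by Theorem \ref{thex}.
\end{proof}

The bounds assumed in \cite[Proposition 4.3]{KY} give \eqref{growth}, and also $\nu(|y|>R)\le PR^{-p}$ for $R\ge1$ with constants $P,p>0$. Part (a) thus removes from the resulting existence theorem the Lipschitz condition, hypothesis (ii), the boundedness of the coefficients and all moments. Part (b) gives the existence statement of \cite[Theorem 2.1]{KY}, in this setting, without (ii). The condition there is $c_1c_2c_3T<1$, where $c_1\ge L$ and $c_2,c_3\ge1$ bound the propagators. Here it becomes $LT\le1$.

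\section{Basic examples}\label{secex}

\begin{example}[an exact threshold]\label{exconv}
On $\R$ let
\[
A[t,\xi]f(x)=L\int(f(x+y)-f(x))\,\xi_T(dy).
\]
The frozen propagators are convolutions with probability measures. So hypotheses (i) and (ii) of \cite{KY} hold on $C^2_\infty$, with Lipschitz constant $L$ and $c_2=c_3=1$. Condition \eqref{modJ} holds with $\Gamma(t,u)=Lu(T)$. By Theorem \ref{thwp}, the problem is well posed for $LT\le1$.

Let $LT>1$, and suppose that a solution exists. The characteristic function $\varphi$ of $\mu_T$ satisfies $\varphi=\hat\mu\exp(LT(\varphi-1))$. Hence $v=1-|\varphi|$ obeys
\[
v\ge1-e^{-LT(1-\operatorname{Re}\varphi)}\ge1-e^{-LTv}.
\]
Small positive values of $v$ violate this inequality. Since $v$ is continuous and $v(0)=0$, it vanishes near the origin. There the first inequality forces $\varphi=1$, so $\hat\mu=1$ near the origin and $\mu=\delta_0$.

Thus, for every $\mu\ne\delta_0$, a solution exists if and only if $LT\le1$. The constant in Corollary \ref{cor}(b) is therefore optimal, and compactness cannot be deleted from \cite[Theorem 2.4]{KY}.
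\end{example}

\begin{example}[controlled binary interactions]
Let $A^1$ be as in Corollary \ref{cor}(a), and put
\[
A[t,\xi]f(x)=A^1[t,\xi]f(x)+\int\alpha(t,x,z,\xi)\big(f(w(x,z))-f(x)\big)\,\xi_t(dz).
\]
Here $w$ is any continuous map, and $\alpha\in[0,L]$ is measurable in $t$ and continuous in $(x,z,\xi)$. An agent at $x$ meets one at $z$ at rate $\alpha$ and moves to $w(x,z)$. Both $\alpha$ and $A^1$ may depend on the whole future, as optimal feedbacks in a mean field game do.

The new jumps are bounded when $x$ and $z$ lie in compact sets. By \eqref{kappa}, $\kappa_\Xi(t)\le L\tau_\Xi(t)$. By Proposition \ref{propgauge}(d), a solution exists for all $L$, $T$ and $\mu$. If the partner is drawn from $\xi_{\min(t+h,T)}$ instead, a solution exists for all $T$ and $\mu$ provided $Lh\le1/e$.

The compactness assumption of \cite{KY} fails already for $d=1$, $A^1=0$, $\alpha=1$ and $w(x,z)=x+z$. Indeed, the frozen curves $\xi^n_t=\mu*\delta_{nt}$ produce laws that are not tight at any $t>0$.
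\end{example}

\begin{example}[the path-independent case]
Let $\omega$ be as in Proposition \ref{propgauge}(d). In \eqref{maxgen} take $\gamma_j(t,\xi)=\omega((\psi_j,\xi_t))$. The generator is then bounded, autonomous and weakly continuous, and it depends only on the current law. The proof of Theorem \ref{thopt}(a) applies with $\Gamma(t,u)=\omega(u(t))$ and $u_j(t)=(\psi_j,\mu_t)$. If $\int_0^1dv/\omega(v)<\infty$, for instance if $\omega(v)=\sqrt v$, there is no solution on any time interval from any initial law.

Together with Theorem \ref{thex}, this shows that Osgood's condition, familiar as a test for uniqueness, is necessary and sufficient for \emph{existence} throughout the class of path-independent equations satisfying (A1)--(A4) with this gauge.
\end{example}

\end{document}
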